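\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\M}{\mathbb{M}}

\title{Multi-unit Bilateral Trade: A Short Proof of the Characterisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Gerstgrasser, Goldberg,
de Keijzer, Lazos and Skopalik on trading $k$ identical units between one buyer
and one seller with quasi-linear utilities. The theorem determines the
deterministic mechanisms that are dominant strategy incentive compatible,
ex-post individually rational and strongly budget balanced. On the class of
strictly increasing submodular valuations, they offer a predetermined sequence
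of bundles at a single unit price. On the class of all strictly increasing
valuations, they offer just one bundle.

We prove both directions, including the description of tie-breaking. Necessity
follows from three elementary lemmas, each of which treats the two classes at
once.
\end{abstract}

\section{Introduction}

When a buyer and a seller both have private valuations, a trading mechanism
must give suitable incentives to both sides with a single payment. Three
requirements are standard.
\begin{itemize}
\item \emph{Dominant strategy incentive compatibility (DSIC)}: neither agent
ever profits from a false report.
\item \emph{Ex-post individual rationality (IR)}: a truthful agent never ends up
worse off than without trade.
\item \emph{Strong budget balance (SBB)}: the seller receives exactly what the
buyer pays.
\end{itemize}
For one indivisible item, a deterministic mechanism with these properties can
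only post a price. Gerstgrasser, Goldberg, de Keijzer, Lazos and
Skopalik~\cite{GGKLS} extended this to $k$ identical units and strictly
increasing valuations. If valuations are submodular, the mechanism may offer
several bundles in succession, all at the same unit price, until an agent
declines. Without submodularity it may offer only one bundle.

\paragraph{Our Contribution.}
We give a simpler proof of this characterisation, which is Theorem~3.1
of~\cite{GGKLS} and, in formal terms, Theorems~A.1 and~A.2 there. The welfare
approximations in that paper are separate results, and we do not revisit them.

We keep the outline of~\cite{GGKLS}: each quantity has one payment, payments are
linear, and the options that each agent leaves to the other determine the trade.
The use of very steep and very flat valuations, and of a least quantity at which
linearity fails, also comes from there. The original proof of necessity has six
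lemmas and a further construction for non-submodular valuations. Ours has three
short steps.
\begin{itemize}
\item Two profiles that trade the same quantity are moved directly to one common
profile (Lemma~\ref{lem:payment}). This replaces an iterated modification of
valuations.
\item Two different unit prices would create a game of chicken, in which one of
the agents profits from pretending to be tough (Lemma~\ref{lem:linear}). We need
no preliminary proof that payments are monotone, and it does not matter whether
the larger quantity has the higher or the lower unit price.
\item Every report leaves the other agent exactly the tradable quantities up to
some threshold (Lemma~\ref{lem:menu}). One argument proves this for both agents
and both classes. The tie-breaking rules and the restriction to one bundle then
follow in a few lines.
\end{itemize}

\paragraph{Related Literature.}
The single-item characterisation goes back to Hagerty and Rogerson~\cite{HR}.
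The version generalised in~\cite{GGKLS} is that of Colini-Baldeschi et
al.~\cite{CKLT}. For classical exchange economies, Barber\`a and
Jackson~\cite{BJ} characterised strategy-proof rules in terms of trade in
pre-specified proportions.

The closest later work that we know is by Hagen and
Hernando-Veciana~\cite{HH}. They characterise deterministic DSIC, IR and budget
balanced bargaining over several goods by posted prices, with a proof through
non-bossiness that also covers a collusion-proof variant. (This description
follows their abstract; our step-by-step comparison is with~\cite{GGKLS}.) Our
argument has no non-bossiness step. Segal-Halevi and Hassidim~\cite{SH} bound the
gain from trade in the multi-unit setting when the price is exogenous. The
symmetric treatment of buyer and seller that we adopt once the price is known
appears in their model.

Our tools are standard, and we prove what we use. Adding two incentive
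constraints, as in Lemma~\ref{lem:payment}, is the usual weak monotonicity
argument; see~\cite{BCLMNS}. The menus in Lemma~\ref{lem:menu} are the option
sets of Barber\`a and Peleg~\cite{BP}. Taking the smaller of two peaks is one of
Moulin's rules for single-peaked preferences~\cite{Moulin}.

\section{Preliminaries}\label{sec:prelims}

The seller owns $k\ge1$ units, and $[k]=\{1,\dots,k\}$. A \emph{valuation} is a
function $v:\{0,\dots,k\}\to\mathbb{R}$ with $v(0)=0$, and its \emph{marginals}
are the numbers $v(j)-v(j-1)$ for $j\in[k]$. The buyer's valuation $v$ and the
seller's valuation $w$ both range over one of the following classes.
\begin{itemize}
\item $\mathcal{I}_k$, the \emph{increasing} valuations, whose marginals are
positive.\footnote{Read literally, the definition in~\cite{GGKLS} also allows
$v(1)=0$. Appendix~\ref{app:zero} covers that reading.}
\item $\mathcal{S}_k$, the \emph{increasing submodular} valuations, whose
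marginals are positive and non-increasing.
\end{itemize}
We describe the seller by her \emph{cost} $c(q)=w(k)-w(k-q)$, which determines
$w$. The marginals of $c$ are those of $w$ in reverse order. Hence they are
positive, and submodularity means that they are non-decreasing.

Mechanisms are deterministic direct revelation mechanisms, as in the
characterisation in~\cite{GGKLS}. An SBB mechanism $\M$ maps each profile $(v,c)$
to an outcome $(q,t)$, in which the buyer receives $q$ units and pays $t$ to the
seller. The \emph{gain} of the buyer is $v(q)-t$, and that of the seller is
$t-c(q)$. The mechanism is DSIC if the true report maximises each agent's gain
against every report of the other. It is IR if truthful gains are non-negative,
that is,
\[
  c(q)\le t\le v(q)\qquad\text{whenever }\M(v,c)=(q,t).
\]
In particular, IR gives $t=0$ when $q=0$, and $t>0$ when $q>0$.

At a unit price $p$, the agents have the \emph{gain functions}
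\[
  f(q)=v(q)-pq,\qquad g(q)=pq-c(q).
\]
Given a set $Q$ of quantities containing $0$, a \emph{peak} of a gain function is
a maximiser over $Q$. We write $Q_{\le r}=\{q\in Q:q\le r\}$. Gain functions of
submodular valuations are concave, so they have the following property.
\begin{itemize}
\item[(P)] On $Q$, the function increases strictly up to its first peak, and is
constant from there to its last peak.
\end{itemize}
If $|Q|\le2$, then every function satisfies (P).

\section{Characterisation}\label{sec:char}

The following is Definition~A.1 of~\cite{GGKLS} in our notation.

\begin{definition}\label{def:fixed}
Let $p\ge0$, $S\subseteq[k]$ and $Q=S\cup\{0\}$. A \emph{tie-breaking rule} $\tau$
chooses a non-empty set $\tau_B(v)$ of peaks of $f$ for each $v$, a non-empty set
$\tau_S(c)$ of peaks of $g$ for each $c$, and an element
$\tau_\cap(v,c)\in\tau_B(v)\cap\tau_S(c)$ whenever these sets meet. The
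\emph{multi-unit fixed price mechanism} $\M_{p,S,\tau}$ outputs $(q,pq)$, where
\[
  q=\begin{cases}
    \tau_\cap(v,c) & \text{if }\tau_B(v)\cap\tau_S(c)\ne\varnothing,\\
    \min\{\max\tau_B(v),\ \max\tau_S(c)\} & \text{otherwise.}
  \end{cases}
\]
\end{definition}

\begin{theorem}[Gerstgrasser et al.~\cite{GGKLS}]\label{thm:main}
A deterministic mechanism on $\mathcal{S}_k$ is DSIC, IR and SBB if and only if
it equals some $\M_{p,S,\tau}$. A deterministic mechanism on $\mathcal{I}_k$ is
DSIC, IR and SBB if and only if it equals some $\M_{p,S,\tau}$ with $|S|=1$.
\end{theorem}

To obtain the sequential description, list $Q$ as $0=q_0<\dots<q_n$ and offer
bundles of sizes $q_1-q_0,\ q_2-q_1,\dots$ at unit price $p$. The quantity in
Definition~\ref{def:fixed} is a peak for one agent and is at most a peak of the
other. By (P), both agents weakly want every bundle that is traded, and at least
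one of them is content to decline the next bundle, if there is one.

We begin with sufficiency.

\begin{proof}[Proof of Theorem~\ref{thm:main}, sufficiency]
SBB holds by definition, and (P) holds in both cases of the theorem. Put
$b=\max\tau_B(v)$ and $s=\max\tau_S(c)$. Whatever the buyer reports, the quantity
lies in $Q_{\le s}$. If he is truthful, it is either a peak of $f$, or it is $s$
and $s<b$. By (P), it maximises $f$ over $Q_{\le s}$ in either case. This gives
DSIC for the buyer, and also IR, since $0\in Q_{\le s}$. The argument for the
seller is symmetric.
\end{proof}

For necessity, fix a DSIC, IR and SBB mechanism $\M$ on either class, and let $Q$
be the set of quantities that it outputs. We have $0\in Q$, because IR forbids
trade when $v(j)=j$ and $c(j)=2j$. If $Q=\{0\}$, then $\M=\M_{0,\{k\},\tau}$ with
$\tau_S\equiv\{0\}$, so assume that $Q\ne\{0\}$. Every report constructed in the
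next three proofs comes from $\mathcal{S}_k$, and is therefore available in both
classes.

For $0<\epsilon<1$, let $v_q^\epsilon$ have marginals $1/\epsilon$ on the first
$q$ units and $\epsilon$ on the rest. Let $c_q^\epsilon$ have marginals
$\epsilon$ on the first $q$ units and $1/\epsilon$ on the rest.

\begin{lemma}\label{lem:payment}
If $\M$ outputs $(q,t)$ with $q>0$ at some profile, then
$\M(v_q^\epsilon,c_q^\epsilon)=(q,t)$ for all sufficiently small $\epsilon$.
Consequently, each $q\in Q$ is always traded for the same payment $t_q$.
\end{lemma}

\begin{proof}
Let $\M(v,c)=(q,t)$, and let $\epsilon$ be so small that all marginals of $v$ and
$c$ lie in $(\epsilon,1/\epsilon)$. Then $q$ is the unique maximiser of both
$v_q^\epsilon-v$ and $c-c_q^\epsilon$. If $\M(v_q^\epsilon,c)=(q',t')$, then DSIC
gives
\[
  v(q)-t\ge v(q')-t'
  \qquad\text{and}\qquad
  v_q^\epsilon(q')-t'\ge v_q^\epsilon(q)-t.
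\]
Adding these yields $(v_q^\epsilon-v)(q')\ge(v_q^\epsilon-v)(q)$, so $q'=q$. The
two inequalities then give $t'=t$. By the same argument for the seller, replacing
$c$ by $c_q^\epsilon$ also preserves the outcome. For the last assertion, take
one $\epsilon$ that is small enough for two given profiles.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:linear}
There is a $p>0$ such that $t_q=pq$ for all $q\in Q$.
\end{lemma}

\begin{proof}
Suppose that the unit prices $t_q/q$, for positive $q\in Q$, are not all equal.
Take the least $m$ for which they are not all equal on $Q_{\le m}$. Then trades
of $1,\dots,m$ units occur at exactly two unit prices, $0<\alpha<\beta$.

Let $T=\max_{q\in Q}t_q$ and fix $0<\delta<\min\{\alpha,(\beta-\alpha)/k\}$. For
$a\in\{\alpha,\beta\}$, define a buyer and a seller who barely accept the unit
price $a$. The valuation $V_a$ has all marginals equal to $a+\delta$. The cost
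$C_a$ has marginals $a-\delta$ on the first $m$ units and $2T$ on the rest. By
IR, neither of these sellers ever sells more than $m$ units. Also by IR, the
\emph{tough buyer} $V_\alpha$ never trades at unit price $\beta$, and the
\emph{tough seller} $C_\beta$ never trades at unit price $\alpha$.

We claim that, for each $a\in\{\alpha,\beta\}$,
\begin{equation}\label{eq:trade}
  \M(V_a,C_a)\text{ trades a positive quantity at unit price }a.
\end{equation}
Choose a positive $q\in Q_{\le m}$ with unit price $a$. By
Lemma~\ref{lem:payment}, it is traded at a profile
$(v_q^\epsilon,c_q^\epsilon)$ with $1/\epsilon>T$. By IR, this seller too never
sells more than $m$ units. Now change the two reports to $V_a$ and $C_a$ one at a
time, \emph{introducing the tough report first}. Each change preserves trade at
unit price $a$. Indeed, the new type would gain strictly from the previous
outcome, so by DSIC some trade still occurs. It involves at most $m$ units, so
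its unit price is $\alpha$ or $\beta$, and the tough report excludes the one
other than $a$. This proves~\eqref{eq:trade}.

Finally, consider the profile $(V_\beta,C_\alpha)$, at which neither agent is
tough. By~\eqref{eq:trade}, the buyer can obtain a trade at unit price $\alpha$
by reporting $V_\alpha$, and the seller can obtain one at unit price $\beta$ by
reporting $C_\beta$. So DSIC requires each of them to gain more than
$\beta-\alpha$. But a trade at unit price $\beta$ gives the buyer at most
$k\delta$, a trade at unit price $\alpha$ gives the seller at most $k\delta$, and
without trade both gain $0$. Since $k\delta<\beta-\alpha$, this is a
contradiction.
\end{proof}

From now on we identify reports with their gain functions at price $p$, which
makes the two agents symmetric. Any function $u$ on $\{0,\dots,k\}$ with
$u(0)=0$ can be multiplied by a positive constant so that its marginals lie in
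$(-p,p)$. It is then the gain function both of the increasing valuation $pj+u(j)$
and of the increasing cost $pj-u(j)$. If $u$ is concave, both reports come from
$\mathcal{S}_k$. Scaling changes neither signs nor comparisons, so we leave it
implicit.

The \emph{menu offered by} an agent's report is the set of quantities that the
other agent can obtain against it. The traded quantity lies in both menus. By
DSIC, it maximises each agent's gain function over the menu offered by the other.

\begin{lemma}\label{lem:menu}
For either agent and any report $u$, the menu offered by $u$ is $Q_{\le b}$ for
some peak $b$ of $u$, and $u$ is non-decreasing on this menu.
\end{lemma}

\begin{proof}
For $q\in Q$ we use two concave reports with unique peak $q$, one falling steeply
after $q$ and one falling gently:
\[
  h_q(j)=\min\{j,\ q-k(j-q)\},\qquad
  \ell_q(j)=\min\{j,\ q-(j-q)/k\}.
\]
Note that $h_q(r)<0$ for $r>q$, and that $\ell_q(r)>\ell_q(j)$ for $j<q<r$. Each
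of the following steps applies to both agents.

\emph{(i) The menu offered by $u$ contains a peak of $u$.} A peak belongs to $Q$,
so some report of the other agent offers it. Against that report, $u$ obtains a
peak.

\emph{(ii) The menu offered by $h_r$ is $Q_{\le r}$.} By (i) and IR, the menu
offered by any $h_q$ has largest element $q$. So for $q\le r$ in $Q$, the report
$h_r$ obtains $q$ against $h_q$, and hence offers $q$.

\emph{(iii) If $u$ offers $r$, then $u(r)\ge u(q)$ for all $q\in Q_{\le r}$.}
Against $u$, the report $h_r$ obtains its unique peak $r$. Thus $r$ maximises $u$
over the menu offered by $h_r$, which is $Q_{\le r}$.

\emph{(iv) If $u$ offers $r$, then it offers every $q<r$ in $Q$.} Let $x$ be the
quantity that $\ell_q$ obtains against $u$. Then $\ell_q(x)\ge\ell_q(r)$, so
$x\ge q$. Since $\ell_q$ offers $x$, step (iii) gives $\ell_q(x)\ge\ell_q(q)$, so
$x=q$.

By (iv) the menu is $Q_{\le b}$ for some $b\in Q$. By (iii) $u$ is non-decreasing
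on it, and so by (i) $b$ is a peak.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, necessity]
Take $p$ from Lemma~\ref{lem:linear} and put $S=Q\setminus\{0\}$. Suppose that
the class is $\mathcal{I}_k$ and that $S$ contains $q<r$. The report with
$u(q)=-1$, $u(r)=1$ and $u=0$ elsewhere has unique peak $r$, but $u(q)<u(0)$.
This contradicts Lemma~\ref{lem:menu}. So $|S|=1$ for $\mathcal{I}_k$, and (P)
holds in both classes.

Let $\tau_B(v)$ be the set of peaks of $f$ in the menu $Q_{\le b}$ offered by
$f$, and let $\tau_S(c)$ be the set of peaks of $g$ in the menu $Q_{\le s}$
offered by $g$. By Lemma~\ref{lem:menu}, the maxima of these sets are $b$ and
$s$. The quantity $q$ traded at $(v,c)$ lies in both menus, maximises $f$ over
$Q_{\le s}$, and maximises $g$ over $Q_{\le b}$. By symmetry assume $b\le s$, so
that $q\in\tau_B(v)$.

If $\tau_B(v)$ and $\tau_S(c)$ meet, then $Q_{\le b}$ contains a peak of $g$.
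Hence $q\in\tau_S(c)$ as well, and we set $\tau_\cap(v,c)=q$. If they do not
meet, then $b$ is not a peak of $g$, although it is at most the peak $s$. By (P),
$g$ is strictly increasing on $Q_{\le b}$, so $q=b=\min\{b,s\}$. Thus
$\M=\M_{p,S,\tau}$.
\end{proof}

\appendix

\section{Valuations with a Worthless First Unit}\label{app:zero}

The definition in~\cite{GGKLS} demands strict increase only between positive
quantities. We check that Theorem~\ref{thm:main} also holds if $v(1)=0$ and
$w(1)=0$ are allowed. The proof of sufficiency is unchanged.

Let $k\ge2$. Then $\mathcal{S}_k$ is the same class as before. In
$\mathcal{I}_k$, only the first marginal of $v$ and the last marginal of $c$ can
vanish, so positive quantities still have positive payments. The proof of
Lemma~\ref{lem:payment} needs positivity only for the marginals of $v$ after $q$
and those of $c$ up to $q$. It therefore suffices to show that an outcome
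$\M(v,c)=(k,t)$ also occurs at a profile with positive marginals.

Take $0<\epsilon<t/(2k)$. Replace $v$ by an increasing $v'$ with
$v'(j)=\epsilon j$ for $j<k$, and with $v'(k)$ so large that $k$ is the unique
maximiser of $v'-v$. As in Lemma~\ref{lem:payment}, the outcome is preserved.
Next replace $c$ by $c'(j)=\epsilon j$. By DSIC the seller gains at least
$t-k\epsilon>k\epsilon$, so the payment exceeds $k\epsilon$. The buyer's IR
forces the quantity to be $k$, and DSIC then forces the payment to be $t$. The
rest of Section~\ref{sec:char} applies as written.

Let $k=1$, so that $v$ and $c$ are non-negative numbers. Raising $v$ or lowering
$c$ preserves a trade and its payment, again by adding two incentive constraints.
So any two trading profiles $(v,c)$ and $(v',c')$ have the same payment $p$,
namely that of $(\max\{v,v'\},\min\{c,c'\})$. If $p>0$, the proof continues from
Lemma~\ref{lem:menu}. If $p=0$, then trade requires $c=0$ by IR, and occurs
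whenever $c=0<v$ by DSIC. This is $\M_{0,\{1\},\tau}$, with $\tau_B$ and $\tau_S$
the full sets of peaks.

Strict increase cannot be dropped altogether. For non-decreasing valuations and
$k\ge2$, giving the buyer $\max\{q:c(q)=0\}$ units for free is DSIC, IR and SBB,
and this mechanism trades more than one positive quantity.

\end{document}
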